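# A Short Convergence Proof for Two Regularization Methods for Equilibrium Problems and Inverse Strongly-Monotone Equations in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a monotone equilibrium problem, under the usual convexity and semicontinuity conditions, and finitely many inverse strongly-monotone equations that have a solution in common with it. From one inequality and one passage to a weak limit we prove that Buong's Tikhonov method and his regularized inertial proximal point algorithm converge strongly to the common solution of least norm. Our conditions on the parameters are weaker than his. His theorem also contains a uniform estimate for the distance between two regularized solutions. We show that this estimate is false in general, and we prove a corrected one whose exponent is best possible.

**Mathematics Subject Classification:** 47H05, 47J25

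**Keywords:** equilibrium problem, inverse strongly-monotone operator, Tikhonov regularization, inertial proximal point algorithm

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. For $F:C\times C\to\mathbf R$, write

$$EP(F)=\{u\in C:\ F(u,v)\ge0\quad\forall v\in C\}$$

for the solution set of the corresponding equilibrium problem. We fix a bifunction $F_0$ that meets the following requirements.

**Condition 1.1.** For all $u,v,z\in C$:

(A1) $F(u,u)=0$.

(A2) $F(u,v)+F(v,u)\le0$.

(A3) $F(u,\cdot)$ is convex and lower semicontinuous.

(A4) $\limsup_{t\to+0}F((1-t)u+tz,v)\le F(u,v)$.

We also fix operators $A_1,\dots,A_N:C\to H$ that are inverse strongly-monotone with constants $\lambda_i>0$:

$$\langle A_ix-A_iy,x-y\rangle\ge\lambda_i\|A_ix-A_iy\|^2\quad\forall x,y\in C.\tag{1.1}$$

The task is to approximate a point of

$$\Omega=EP(F_0)\cap S_1\cap\dots\cap S_N,\qquad S_i=\{x\in C:A_ix=0\},$$

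and we always assume that $\Omega\ne\emptyset$.

If $T$ is a strict pseudo-contraction, then $I-T$ is inverse strongly-monotone. The task therefore includes the fixed point problem of Marino and Xu [9], as well as the joint equilibrium and fixed point problem of Takahashi and Takahashi [12]. For the equilibrium problem alone, see [2], [5].

Buong [4] proposed two methods for the general case. Given $\mu_1,\dots,\mu_N\in(0,1)$ and $\alpha>0$, put

$$B_\alpha=\alpha I+\sum_{i=1}^N\alpha^{\mu_i}A_i,\qquad F_\alpha(u,v)=F_0(u,v)+\langle B_\alpha u,v-u\rangle .$$

The first method seeks $u_\alpha\in C$ with

$$F_\alpha(u_\alpha,v)\ge0\quad\forall v\in C.\tag{1.2}$$

The second starts from $z_0,z_1\in C$ and, for $n\ge1$, seeks $z_{n+1}\in C$ with

$$c_nF_{\alpha_n}(z_{n+1},v)+\langle z_{n+1}-z_n-\gamma_n(z_n-z_{n-1}),\,v-z_{n+1}\rangle\ge0\quad\forall v\in C,\tag{1.3}$$

where $c_n,\alpha_n>0$ and $\gamma_n\ge0$. For strictly increasing exponents $\mu_1<\dots<\mu_N$, he states the following two results.

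**Theorem 1.1** ([4, Theorem 2.1 (i), (ii)]). *Problem (1.2) is uniquely solvable for every $\alpha>0$. As $\alpha\to+0$, its solution converges strongly to the point $u^*$ of least norm in $\Omega$.*

**Theorem 1.2** ([4, Theorem 2.2]). *Put $b_n=c_n\alpha_n/(1+c_n\alpha_n)$. Suppose that $\{c_n\}$ and $\{\gamma_n\}$ are bounded, $\inf c_n>0$, and*

$$\alpha_n\to0,\qquad\sum b_n=\infty,\qquad\sum\frac{\gamma_n\|z_n-z_{n-1}\|}{b_n}<\infty,\qquad\frac{|\alpha_n-\alpha_{n+1}|}{\alpha_nb_n}\to0 .$$

*Then the sequence given by (1.3) converges strongly to $u^*$.*

Part (iii) of [4, Theorem 2.1] asserts in addition that, for some constant $d$,

$$\|u_\alpha-u_\beta\|\le(\|u^*\|+dN)\frac{|\alpha-\beta|}{\alpha}\quad\forall\alpha,\beta>0.\tag{1.4}$$

In [4], a weak cluster point of $u_\alpha$ is placed in $S_1,\dots,S_N$ one set at a time. This induction uses the ordering of the exponents, and each step needs a new passage to the limit and a lemma on variational inequalities. Theorem 1.2 is then derived by comparing $z_n$ with $u_{\alpha_n}$, by means of (1.4) and a lemma on recursive inequalities. Kim and Buong [7] treat the corresponding algorithm for variational inequalities.

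In this paper we prove both theorems from a single convergence criterion, Lemma 2.1. Testing $F_\alpha$ at $u^*$ bounds all $N$ residuals $A_ix$ at once. This removes the induction, the ordering of the exponents, both auxiliary lemmas, and the comparison of $z_n$ with $u_{\alpha_n}$. It also removes the condition on $\alpha_n-\alpha_{n+1}$.

The remaining assertion (1.4) cannot be proved, because **it is false as stated** (Example 2.1). Its derivation in [4] treats $t^{\mu_i}$ as a Lipschitz function, which it is not near $0$. We prove (1.4) with an explicit $d$ that depends on $\max\{\alpha,\beta\}$, and we show that the exponent in this dependence cannot be improved.

Several of the ideas are known. The selection of the least-norm solution goes back to Browder [3]. Bounding a residual by (1.1) is a standard device. A closely related use is in Peypouquet, Qu and Staudigl [10, Lemma 5], for one coercive operator whose weight tends to infinity. Restricting attention to steps at which the error does not decrease is Maingé's idea [8]. Aoyama, Kimura and Kohsaka [1] and Saejung and Yotkaew [11] use it for Halpern-type iterations. The proof in [1] combines it with a recursive inequality and treats two cases. We apply it to the squared error plus a slowly divergent sequence, and so need neither.

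We write $\to$ for strong and $\rightharpoonup$ for weak convergence.

## 2. Main results

We take only textbook facts for granted. These are the projection theorem, the weak compactness of bounded closed convex sets, and the fact that a lower semicontinuous convex function on $C$ is weakly lower semicontinuous and has a continuous affine minorant. In particular, (A3) is equivalent to the condition (A3') of [4], which asks for weak lower semicontinuity.

The following proposition is classical (see [2]) and is quoted without proof in [4]. For completeness we include a proof, by Minty's trick and a finite intersection argument in the manner of [6].

**Proposition 2.1.** *Let $F$ satisfy Condition 1.1.*

(i) *A point $u\in C$ lies in $EP(F)$ if and only if $F(v,u)\le0$ for all $v\in C$.*

(ii) *If $F(u,v)+F(v,u)\le-\tau\|u-v\|^2$ on $C\times C$ for some $\tau>0$, then $EP(F)$ consists of exactly one point.*

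*Proof.* (i) Necessity follows from (A2). For sufficiency, let $v_t=(1-t)u+tv$ with $0<t<1$. Then

$$0=F(v_t,v_t)\le(1-t)F(v_t,u)+tF(v_t,v)\le tF(v_t,v),$$

and (A4) gives $F(u,v)\ge0$.

(ii) Two solutions $u,v$ satisfy $0\le-\tau\|u-v\|^2$, so they coincide. For existence, put $G(v,u)=F(v,u)+\frac\tau2\|u-v\|^2$, which still satisfies (A2) and (A3). The sets $K_v=\{u\in C:G(v,u)\le0\}$ are closed and convex. They are bounded because $F(v,\cdot)$ has a continuous affine minorant. By (i) and weak compactness, it suffices to show that any finitely many of them, $K_{v_1},\dots,K_{v_l}$, have a common point.

Let $g$ be the matrix with entries $g_{jk}=G(v_j,v_k)$. Choose a probability vector $t$ that minimizes $|(gt)^+|^2$, the squared Euclidean norm of the positive part of $gt$, and put $r=(gt)^+$. If $r\ne0$, the first-order condition in the direction of $s=r/\sum_jr_j$ gives

$$r^{\mathsf T}gs\ge r^{\mathsf T}gt=|r|^2>0,$$

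whereas $r^{\mathsf T}gr\le0$ by (A2). Hence $gt\le0$ coordinatewise. By convexity, $\sum_kt_kv_k$ lies in every $K_{v_j}$. ∎

By part (i), $EP(F_0)$ is closed and convex. So is each $S_i$, because

$$S_i=\{x\in C:\ \langle A_iv,v-x\rangle\ge\lambda_i\|A_iv\|^2\quad\forall v\in C\}.$$

Here one inclusion is (1.1), and the other follows on taking $v=x$. Thus $\Omega$ has a unique point $u^*$ of least norm, and

$$\langle u^*,x-u^*\rangle\ge0\quad\forall x\in\Omega.\tag{2.1}$$

For any $x\in C$ we have $F_0(x,u^*)\le0$ and $\langle A_ix,x-u^*\rangle\ge\lambda_i\|A_ix\|^2$. Inserting these into the definition of $F_\alpha$ gives our basic inequality:

$$\langle x,x-u^*\rangle+\sum_{i=1}^N\lambda_i\alpha^{\mu_i-1}\|A_ix\|^2\le-\frac{F_\alpha(x,u^*)}{\alpha}\qquad\forall x\in C,\ \alpha>0.\tag{2.2}$$

Its first term can be written as

$$\langle x,x-u^*\rangle=\|x-\tfrac12u^*\|^2-\tfrac14\|u^*\|^2.\tag{2.3}$$

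**Lemma 2.1.** *Let $\alpha_k\to+0$, and let $x_k\in C$ satisfy*

$$\text{(a)}\ \ \liminf_k\frac{F_{\alpha_k}(x_k,u^*)}{\alpha_k}\ge0,\qquad\text{(b)}\ \ \liminf_kF_{\alpha_k}(x_k,v)\ge0\quad\forall v\in C.$$

*Then $x_k\to u^*$.*

*Proof.* By (a), (2.2) and (2.3), the sequence $\{x_k\}$ is bounded and $\|A_ix_k\|^2=O(\alpha_k^{1-\mu_i})$. So $A_ix_k\to0$ for every $i$, and $B_{\alpha_k}x_k\to0$. Every subsequence has a weakly convergent subsequence, so we may assume that $x_k\rightharpoonup x\in C$. Then

$$\lambda_i\|A_ix_k-A_ix\|^2\le\langle A_ix_k-A_ix,x_k-x\rangle\to0,$$

which gives $A_ix=0$. Next, for $v\in C$,

$$F_0(v,x_k)\le-F_0(x_k,v)=-F_{\alpha_k}(x_k,v)+o(1),$$

so $F_0(v,x)\le0$ by (b) and weak lower semicontinuity. By Proposition 2.1 (i), $x\in\Omega$. Finally, (a), (2.2) and (2.1) yield

$$\limsup_k\|x_k-u^*\|^2=\limsup_k\langle x_k,x_k-u^*\rangle-\langle u^*,x-u^*\rangle\le0.\qquad∎$$

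We apply the lemma first to the Tikhonov method.

**Theorem 2.1.** *Let $F_0$ satisfy Condition 1.1, let (1.1) hold, and let $\Omega\neq\emptyset$. Let $\mu_1,\dots,\mu_N\in(0,1)$ be arbitrary.*

(i) *Problem (1.2) has exactly one solution $u_\alpha$ for every $\alpha>0$.*

(ii) *$u_\alpha\to u^*$ as $\alpha\to+0$.*

(iii) *For $\alpha,\beta>0$ and $m=\max\{\alpha,\beta\}$,*

$$\|u_\alpha-u_\beta\|\le\big(\|u^*\|+d(m)N\big)\frac{|\alpha-\beta|}{\alpha},\qquad d(m)=\max_{1\le i\le N}\frac{\|u^*\|}{2\sqrt{\lambda_i}}\,m^{-(1-\mu_i)/2}.$$

*In particular, the inequality in (1.4) holds with a constant $d$ on every region $\max\{\alpha,\beta\}\ge m_0>0$.*

*Proof.* (i) The operator $B_\alpha$ is Lipschitz continuous and strongly monotone with constant $\alpha$. Hence Proposition 2.1 (ii) applies to $F_\alpha$ with $\tau=\alpha$.

(ii) For any $\alpha_k\to+0$, the points $x_k=u_{\alpha_k}$ satisfy (a) and (b) by (1.2).

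(iii) Let $h=u_\alpha-u_\beta$. Adding $F_\alpha(u_\alpha,u_\beta)\ge0$ to $F_\beta(u_\beta,u_\alpha)\ge0$ and using (A2), we get $\langle B_\alpha u_\alpha-B_\beta u_\beta,h\rangle\le0$. Therefore

$$\alpha\|h\|^2\le\langle B_\alpha u_\alpha-B_\alpha u_\beta,h\rangle\le\langle B_\beta u_\beta-B_\alpha u_\beta,h\rangle,$$

and so

$$\alpha\|h\|\le|\alpha-\beta|\,\|u_\beta\|+\sum_{i=1}^N|\alpha^{\mu_i}-\beta^{\mu_i}|\,\|A_iu_\beta\|.\tag{2.4}$$

Since $F_\beta(u_\beta,u^*)\ge0$ and $\beta\le m$, relations (2.2) and (2.3) give

$$\|u_\beta\|\le\|u^*\|,\qquad\|A_iu_\beta\|\le\frac{\|u^*\|}{2\sqrt{\lambda_i}}\,m^{(1-\mu_i)/2}.$$

Also $|\alpha^{\mu_i}-\beta^{\mu_i}|\le m^{\mu_i-1}|\alpha-\beta|$, because $t^{\mu_i}\ge m^{\mu_i-1}t$ for $0<t\le m$. Substituting these bounds into (2.4) proves (iii). ∎

The next example shows that the dependence on $m$ is necessary, even for one affine operator.

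**Example 2.1.** *Let $N=1$ and $\mu_1=\mu\in(0,1)$. There are $H$, $C$, $F_0$, $A_1$ satisfying the assumptions of Theorem 2.1 for which no estimate*

$$\|u_\alpha-u_\beta\|\le K\max\{\alpha,\beta\}^{-\theta}\,\frac{|\alpha-\beta|}{\alpha},\tag{2.5}$$

*with constants $K>0$ and $0\le\theta<(1-\mu)/2$, holds for all sufficiently small $\alpha,\beta>0$. The case $\theta=0$ disproves (1.4).*

*Proof.* Let $C=H$ be the space of square-summable complex sequences, regarded as a real Hilbert space with $\langle u,v\rangle=\operatorname{Re}\sum_{k\ge1}u(k)\overline{v(k)}$. Put $p(k)=1/k$ and $\varepsilon_k=2^{-k}$, and define $\alpha_k>0$ by $\alpha_k^{1-\mu}=\varepsilon_k^2$. With $\mathrm i$ the imaginary unit, let

$$(A_1u)(k)=(\varepsilon_k^2+\mathrm i\varepsilon_k)(u-p)(k),\qquad(Mu)(k)=-\mathrm i\alpha_k^\mu\varepsilon_k\,(u-p)(k),$$

and let $F_0(u,v)=\langle Mu,v-u\rangle$.

The map $M$ is continuous and $\langle Mu-Mv,u-v\rangle=0$, so Condition 1.1 holds. Since $|\varepsilon_k^2+\mathrm i\varepsilon_k|^2\le2\varepsilon_k^2$, inequality (1.1) holds with $\lambda_1=1/2$. Clearly $\Omega=\{p\}$.

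Problem (1.2) is now the equation $Mu+\alpha^\mu A_1u+\alpha u=0$. Solving its $k$-th coordinate at $\alpha=r\alpha_k$, $r>0$, we find

$$(p-u_{r\alpha_k})(k)=\frac1{k\,q_k(r)},\qquad q_k(r)=1+r^{\mu-1}+\mathrm i\,\frac{r^\mu-1}{r\varepsilon_k}.$$

Here $q_k(1)=2$, while $q_k(1+\varepsilon_k)\to2+\mathrm i\mu$. So, with $\beta_k=(1+\varepsilon_k)\alpha_k$, there is $\kappa>0$ such that

$$\|u_{\alpha_k}-u_{\beta_k}\|\ge\kappa/k\quad\text{for all large }k.$$

At $(\alpha_k,\beta_k)$, however, the right side of (2.5) is at most $K\varepsilon_k^{\,1-2\theta/(1-\mu)}$, which decays geometrically. ∎

We turn to algorithm (1.3). Its analysis makes no use of the points $u_\alpha$.

**Theorem 2.2.** *Under the assumptions of Theorem 2.1, and for any $c_n,\alpha_n>0$ and $\gamma_n\ge0$, relation (1.3) determines $z_{n+1}$ uniquely. If*

$$\alpha_n\to0,\qquad\frac{\alpha_n}{c_n}\to0,\qquad\sum_{n=1}^\infty c_n\alpha_n=\infty,\qquad\frac{\gamma_n\|z_n-z_{n-1}\|}{c_n\alpha_n}\to0,\tag{2.6}$$

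*then $z_n\to u^*$.*

*Proof.* Put $t_n=c_n\alpha_n$, $e_n=\gamma_n(z_n-z_{n-1})$ and $a_n=\|z_n-u^*\|$. The first assertion is Proposition 2.1 (ii), with $\tau=1$, for the bifunction $c_nF_{\alpha_n}(u,v)+\langle u-z_n-e_n,v-u\rangle$.

Taking $v=u^*$ in (1.3) and using (2.2), we obtain

$$\langle(1+t_n)z_{n+1}-z_n-e_n,\ z_{n+1}-u^*\rangle\le0.$$

Since $\|e_n\|=o(t_n)$, there is a constant $K$ such that

$$(1+t_n)a_{n+1}\le a_n+\|e_n\|+t_n\|u^*\|\le a_n+Kt_n.$$

Thus $a_{n+1}\le\max\{a_n,K\}$, and $\{z_n\}$ is bounded. For each fixed $v\in C$, (1.3) therefore gives

$$c_nF_{\alpha_n}(z_{n+1},v)\ge\langle z_{n+1}-z_n,z_{n+1}-v\rangle-o(t_n).\tag{2.7}$$

Let $s_n=(\sum_{1\le k<n}t_k)^{1/2}$. Then $s_n\to\infty$ and $s_{n+1}-s_n=t_n/(s_{n+1}+s_n)=o(t_n)$. Because $a_n^2+s_n\to\infty$, the set

$$J=\{n\ge1:\ a_{n+1}^2+s_{n+1}\ge a_n^2+s_n\}$$

is infinite. For $n\in J$ we have $a_{n+1}^2-a_n^2\ge-o(t_n)$, so (2.7) with $v=u^*$ gives

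$$\begin{aligned}2c_nF_{\alpha_n}(z_{n+1},u^*)&\ge\|z_{n+1}-z_n\|^2+a_{n+1}^2-a_n^2-o(t_n)\\&\ge\|z_{n+1}-z_n\|^2-o(t_n).\end{aligned}\tag{2.8}$$

Dividing by $2t_n$ shows that the pairs $(\alpha_n,z_{n+1})$, $n\in J$, satisfy condition (a) of Lemma 2.1.

By (2.2) and (2.3), the left side of (2.8) is at most $t_n\|u^*\|^2/2$. Hence, along $J$,

$$\|z_{n+1}-z_n\|/c_n=O\big(\sqrt{\alpha_n/c_n}\big)\to0,$$

and dividing (2.7) by $c_n$ gives condition (b). By the lemma, $a_{n+1}\to0$ along $J$.

For $n\notin J$ we have $a_{n+1}<a_n$. So if $n\ge\min J$ and $j(n)$ is the largest element of $J$ not exceeding $n$, then $a_{n+1}\le a_{j(n)+1}$. Since $j(n)\to\infty$, we conclude that $a_n\to0$. ∎

**Remark.** The hypotheses of Theorem 1.2 imply (2.6), because $b_n\le c_n\alpha_n$ and $\inf c_n>0$. That theorem is therefore true as stated, although its original proof relies on (1.4). Conditions (2.6) also allow

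$$c_n=1,\qquad\alpha_n=\frac1n,\qquad0\le\gamma_n\le\frac{1}{n^2(1+\|z_n-z_{n-1}\|)}.$$

Theorem 1.2 does not cover this choice, since here $|\alpha_n-\alpha_{n+1}|/(\alpha_nb_n)=1$ for all $n$.
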